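# When Gaussian Processes Meet Bottleneck Rewards: Nearly Tight Bayesian Regret with Large Super-Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the GP-CMAB setting of Accabi et al. (2018), a learner repeatedly chooses a set of arms whose expected payoffs are drawn from $C$ Gaussian Processes (GPs). The expected reward is monotone and Lipschitz in the infinity norm. We determine the worst-case Bayesian regret of this setting up to logarithmic factors, for independent GPs on $[0,1]^d$ with a fixed kernel, $N\ge C$ rounds, polynomially many arms, super-arms of unrestricted size, and an exact oracle. The rate is $\sqrt{CN}$ for the squared exponential kernel and $C^{\nu/(2\nu+d)}N^{(\nu+d)/(2\nu+d)}$ for the Matérn kernel of any smoothness $\nu>0$. Thus, the information-gain exponent is unavoidable even when the payoffs are drawn from the learner's own prior. The hard problems depend on $C$ and $N$ and use bottleneck rewards with random offsets. The GCB-UCB algorithm attains both rates.

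## 1. Introduction

In a Combinatorial Multi-Armed Bandit (CMAB), the learner selects a feasible set of arms, called a *super-arm*, and observes a noisy payoff for each of its elements (Chen et al., 2013). Accabi et al. (2018) handle large arm spaces by splitting them into $C$ subsets and placing a GP prior on each one. For their GCB algorithm, they state a regret bound in terms of the maximum information gain. It is $\tilde{\mathcal O}(C\sqrt N)$ for the squared exponential kernel, where the tilde hides logarithmic factors, and it has a larger exponent of $N$ for Matérn kernels.

One might expect this larger exponent to be an artifact of the analysis. The classical lower bounds that match the information gain let an adversary choose the payoff function (Scarlett et al., 2017). A function drawn from a GP is usually much easier to optimize, because its near-optimal points occupy a small region. Indeed, with one arm per round and a sufficiently smooth Matérn prior on a cube, the regret is only $\tilde{\mathcal O}(\sqrt N)$ (Iwazaki, 2025).

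In this paper, we show that no such improvement holds uniformly over GP-CMAB problems. We fix the kernel and, for each $N\ge C$, choose the arms, the constraints, and the rewards before the payoffs are drawn. Every policy then has regret $\tilde\Omega(C^{\nu/(2\nu+d)}N^{(\nu+d)/(2\nu+d)})$ for the Matérn kernel and $\tilde\Omega(\sqrt{CN})$ for the squared exponential kernel. The super-arms have size $\tilde{\mathcal O}((N/C)^{\nu/(2\nu+d)})$ and $\tilde{\mathcal O}(\sqrt{N/C})$, respectively.

We also give a short analysis of GCB-UCB, with an exact oracle, that matches these rates. In particular, the bound $\tilde{\mathcal O}(C\sqrt N)$ can be improved by a factor $\sqrt C$, and by no further power of $C$ or $N$.

## 2. The GP-CMAB Setting

A *GP-CMAB problem* has a set $\mathcal D$ of $M$ arms, divided into subsets $\mathcal D_1,\dots,\mathcal D_C$. Each subset lies in its own copy of $[0,1]^d$. The restrictions of the expected payoff function $\mu$ to the subsets are independent centered GPs with kernel $k$.

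At round $t\le N$, a possibly randomized policy $\mathfrak U$ chooses a super-arm $S_t$ from a family $\mathcal S\subseteq 2^{\mathcal D}$. For each $a\in S_t$, it observes $y_t(a)=\mu(a)+\varepsilon_t(a)$, where the noises are independent $\mathcal N(0,\sigma^2)$ variables. The reward is a known function $f(S_t,\{y_t(a)\}_{a\in S_t})$. Its expectation given $\mu$ is denoted by $r_\mu(S_t)$ and depends only on the expected payoffs of the arms in $S_t$. We use the two assumptions of Accabi et al. (2018).

**Assumption 1 (Monotonicity)** *If $\mu\le\mu'$ coordinatewise, then $r_\mu(S)\le r_{\mu'}(S)$ for all $S\in\mathcal S$.*

**Assumption 2 (Lipschitz continuity)** *For all $\mu,\mu'$ and $S\in\mathcal S$, we have $|r_\mu(S)-r_{\mu'}(S)|\le\Lambda\|\mu-\mu'\|_\infty$.*

Throughout, the optimization oracle is exact, and policies have no computational limits.

**Definition 1 (Pseudo-regret)** *The pseudo-regret of a policy is*
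$$\mathcal R_N(\mathfrak U)=\sum_{t=1}^N\Big(\max_{S\in\mathcal S}r_\mu(S)-r_\mu(S_t)\Big).$$
*Its expectation over the prior, the noise, and the policy is the Bayesian regret.*

We regard $d$, $\sigma>0$, and $k$ as fixed. The symbols $c,c'$ denote positive constants that depend only on them and may change from line to line.

## 3. Gaussian Processes and Information Gain

We consider two kernels, both with $k(a,a)=1$ and an arbitrary fixed lengthscale. The **squared exponential kernel** is $k(a,a')=\exp(-\|a-a'\|^2/(2l^2))$. The **Matérn kernel** of smoothness $\nu>0$ satisfies (Rasmussen and Williams, 2006)
$$k(a,a')=\int_{\mathbb R^d}e^{\mathrm i\omega\cdot(a-a')}\hat k(\omega)\,d\omega,\qquad c\le \hat k(\omega)(1+\|\omega\|)^{2\nu+d}\le c'. \tag{1}$$
Our Matérn results use only this property.

The maximum information gain $\gamma_{i,t}$ is the maximum of $\frac12\log\det(I+\sigma^{-2}K)$ over the Gram matrices $K$ of $t$ arms of $\mathcal D_i$, with repetitions allowed. We define
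$$\Gamma_N=\max_{N_1+\dots+N_C=N}\sum_{i=1}^C\gamma_{i,N_i},\qquad
n_\star=\begin{cases}C&\text{(squared exponential)},\\ C\,(N/C)^{d/(2\nu+d)}&\text{(Matérn)}.\end{cases}$$

The lower bound needs many pairs of payoff averages that are nearly equal and whose differences are hard to predict.

**Definition 2 ($(n,\eta)$-design)** *Fix constants $p$, $\theta$, and $A$. Consider $n$ disjoint cells, where cell $j$ consists of one probe arm $x_j$ and $p$ reference arms. Let $z_j$ be a convex combination of the expected payoffs of its reference arms. Let $w_j$ be a convex combination of the expected payoffs of all its arms, with weight $\theta>0$ on the probe. The cells form an $(n,\eta)$-design if:*

1. *given the expected payoffs of all reference arms, the covariance of $(\mu(x_j))_{j\le n}$ is at least $\eta^2I$;*
2. *$\operatorname{Var}(w_j-z_j)\le A(\theta\eta)^2$ for every $j$.*

For the squared exponential kernel, each subset supplies one cell made of two nearby arms. For the Matérn kernel, finite differences supply about $\eta^{-d/\nu}$ cells per subset.

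## 4. The Bottleneck Construction

If $w_j-z_j$ were an admissible reward, a design would immediately give a hard $n$-armed bandit. However, this reward violates Assumption 1. Adding $z_1+\dots+z_n$ restores monotonicity, but it raises the Lipschitz constant to $n$. The following construction is monotone and has Lipschitz constant $1$.

Take an $(n,\eta)$-design with $n$ large, and a constant $\rho\in(0,1]$ specified in Appendix A.1. Set
$$L=\frac{16\log n}{\rho},\quad R=\frac{2\sqrt{\log n}}{\theta\eta},\quad B=\Big\lceil\frac{L(2R+2)}{\log 2}\Big\rceil,\quad Q=2^B,\quad H=\frac{\log Q}{L}.$$
Note that $R\ge1$, since $\theta,\eta\le1$, and that $H\ge 2R+2$.

**Offsets.** Draw vectors $s^0,\dots,s^{Q-1}\in\mathbb R^n$ with independent exponential coordinates of rate $\lambda=L/n$. The proof fixes one realization, which the learner knows. Let
$$I_q=\{j:s^q_j\le H+2R+2\}.$$

**Super-arms.** An *action* is a pair $(q,T)$ with $|I_q|\le32RL$, $T\subseteq I_q$, and $|T|\le4L$. Fix a reference arm $a_0$, and add $B$ *label arms* very close to it in the same subset. The super-arm $S(q,T)$ consists of:

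- the arm $a_0$ and the reference arms of the cells in $I_q$;
- the probes of the cells in $T$;
- the label arms corresponding to the nonzero binary digits of $q$.

The labels serve only to make distinct actions correspond to distinct sets.

**Rewards.** Write $Z_j=z_j/(\theta\eta)$ and $\xi_j=(w_j-z_j)/(\theta\eta)$. The expected reward of $S(q,T)$ is $\theta\eta\,V(q,T)$, where
$$V(q,T)=\min\Big\{H+R+2,\ \min_{j\in I_q}\big(Z_j+s^q_j+\mathbf 1\{j\in T\}\min(\xi_j,1)\big)\Big\}. \tag{2}$$
We have $\theta\eta\,(Z_j+\min(\xi_j,1))=\min(w_j,z_j+\theta\eta)$. The reward is therefore a capped minimum of shifted convex combinations of the payoffs in $S(q,T)$, and it satisfies both assumptions with $\Lambda=1$. After an arbitrarily small perturbation, it is the expectation of a function of the observations (Lemma 2).

The intuition is that the best of the $Q$ bottlenecks behaves like the *average* of the $n$ coordinates, so the large-scale shape of the GP does not single out a small region to explore. At the same time, a typical good bottleneck has only $\mathcal O(\log n)$ nearly binding coordinates. Probing those cells raises the reward by order $\eta$, provided that all their differences $\xi_j$ are favorable. Such an action exists with high probability, but finding one requires learning a constant fraction of all the differences.

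## 5. Finite-Time Regret Analysis

Our main result is the following lower bound. The proofs of the two theorems are in Appendices A.1 and A.2.

**Theorem 1** *Fix $d$, $\sigma$, and a squared exponential or Matérn kernel. For all $1\le C\le N$ and $\Lambda>0$, there is a GP-CMAB problem satisfying Assumptions 1 and 2, with*
$$M\le c'N\log(eN),\qquad \max_{S\in\mathcal S}|S|\le c'\sqrt{N/n_\star}\,\log^2(en_\star),$$
*on which every policy satisfies*
$$\mathbb E[\mathcal R_N(\mathfrak U)]\ge c\,\Lambda\sqrt{\frac{Nn_\star}{\log(en_\star)}}.$$
*If $n_\star\ge c'$, the same lower bound holds for $\mathcal R_N(\mathfrak U)$ with probability at least $3/4$.*

Let $\hat\mu_{t-1}$ and $\hat\sigma_{t-1}$ be the posterior mean and standard deviation before round $t$. GCB-UCB plays a maximizer of $r_{U_t}(S)$, where $U_t=\hat\mu_{t-1}+\sqrt b\,\hat\sigma_{t-1}$.

**Theorem 2** *Let $\delta\in(0,1)$, $b=2\log(NM/\delta)$, and $\bar c=8\Lambda^2/\log(1+\sigma^{-2})$. On every GP-CMAB problem satisfying Assumptions 1 and 2, GCB-UCB with an exact oracle has*
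$$\mathcal R_N(\mathfrak U)\le\sqrt{\bar c\,bN\Gamma_N}$$
*with probability at least $1-\delta$. Its Bayesian regret is at most $\sqrt{\bar c\,bN\Gamma_N}+2\Lambda\delta$. Moreover, for $C\le N$, we have $\Gamma_N\le c'n_\star\log^{d+1}(eN)$ for the squared exponential kernel and $\Gamma_N\le c'n_\star\log(eN)$ for the Matérn kernel.*

The bound of Accabi et al. (2018) has $C\sum_i\gamma_{i,NM_i}$ in place of $\Gamma_N$. For problems with at most $c'N^2$ arms, or any higher fixed power of $N$, the two theorems bound the worst-case optimal Bayesian regret as follows. Constants and the factor $\Lambda$ are omitted.

| Kernel | Lower bound | Upper bound |
|---|---|---|
| Squared exponential | $\sqrt{CN}\,\log^{-1/2}(eC)$ | $\sqrt{CN}\,\log^{1+d/2}(eN)$ |
| Matérn | $C^{\frac{\nu}{2\nu+d}}N^{\frac{\nu+d}{2\nu+d}}\log^{-1/2}(eN)$ | $C^{\frac{\nu}{2\nu+d}}N^{\frac{\nu+d}{2\nu+d}}\log(eN)$ |

For instance, a single two-dimensional Matérn GP with $\nu=3$ gives the rate $\tilde\Theta(N^{5/8})$. Ordinary optimization of the same GP over the square has regret $\tilde{\mathcal O}(\sqrt N)$ with high probability (Iwazaki, 2025).

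Theorem 1 also applies when super-arms are limited to $K\ge c'\log^2(eN)$ arms. Read $d/\nu$ as $0$ for the squared exponential kernel, and use the problem built for the horizon
$$\min\Big\{N,\ \big\lfloor C\big(K/(c'\log^2(eN))\big)^{2+d/\nu}\big\rfloor\Big\}.$$
Since regret is nondecreasing in time, we obtain the lower bound $\tilde\Omega\big(\Lambda\min\{\sqrt{Nn_\star},\,CK^{1+d/\nu}\}\big)$. We do not claim that this is tight for small $K$.

## 6. Related Works

Accabi et al. (2018) introduce the setting and GCB. Their proof controls the largest posterior variance over a whole subset by the information gain, a step that can fail when some arms are never played. Theorem 2 does not use this step. It applies the argument of Srinivas et al. (2010) to one played arm per round. Further upper bounds for combinatorial GP bandits are given by Nuara et al. (2022), Nika et al. (2025), and Sandberg et al. (2025). The last work points out the lack of general Bayesian lower bounds.

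For non-combinatorial GP bandits, Scarlett (2018) proves a Bayesian lower bound $\Omega(\sqrt N)$ and a nearly matching upper bound for smooth priors in one dimension. Iwazaki (2025) obtains $\tilde{\mathcal O}(\sqrt N)$ for Matérn priors with $2\nu+d\le\nu^2$. Scarlett et al. (2017) prove the exponent $(\nu+d)/(2\nu+d)$ for the worst function in a ball of the reproducing kernel Hilbert space, and Ma and Scarlett (2026) extend information-gain lower bounds to general kernels in that model. Kveton et al. (2015) and Merlis and Mannor (2020) give CMAB lower bounds with adversarially chosen payoff distributions. These adversarial bounds do not transfer to a prescribed GP prior. To our knowledge, Theorem 1 is the first lower bound that reaches the information-gain exponent under a fixed Matérn prior with the same action set at every round.

Bottleneck objectives have been studied in semi-bandits by Åkerblom et al. (2021). Our construction is a random coding argument, similar in spirit to the random monotone formulas of Talagrand (1996). Belovs and Blais (2016) use those formulas against adaptive monotonicity testers. The information-gain estimates that we need are known, and sharper ones appear in Janz et al. (2026).

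## 7. Conclusions

Under monotonicity and Lipschitz continuity alone, the information gain gives the correct worst-case Bayesian regret of GP-CMAB for the two kernels considered, up to logarithmic factors. With an exact oracle and polynomially many arms, GCB-UCB is optimal in this sense.

A polynomial improvement therefore requires further assumptions. Our lower bound does not settle the cases of additive rewards, super-arms of constant size, or a single problem held fixed as $N$ grows. It also does not cover the stronger requirement that the realized reward $f$ itself be $\Lambda$-Lipschitz.

## Appendix A. Proofs

Inequalities between vectors are coordinatewise. For the Matérn kernel, let $p=\lfloor\nu\rfloor+1$. Splitting the integral at $\|\omega\|=1/h$ and using (1) gives
$$\int\min\{1,(h\|\omega\|)^{2p}\}\,\hat k(\omega)\,d\omega\le c'h^{2\nu}\qquad(0<h\le1). \tag{3}$$

### A.1 Proof of Theorem 1

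We first show that a good action is hard to find with few exact queries. We then transfer this result to bandit feedback and construct the designs.

**Lemma 1** *Fix $\rho\in(0,1]$, and let $\tau=\rho/32$ and $\kappa=e^{-24/\rho}$. There is $n_0=n_0(\rho)\ge100$ such that the following holds for $n\ge n_0$. Let $\mathcal G$ be a $\sigma$-field such that $Z$ is $\mathcal G$-measurable and $\xi_1,\dots,\xi_n$ are independent given $\mathcal G$. Suppose that the event*
$$E_0=\Big\{\|Z\|_\infty\le R,\quad\frac1n\sum_j\mathbb P[\xi_j\le0\mid\mathcal G]\,\mathbb P[\xi_j\ge1\mid\mathcal G]\ge\rho\Big\}$$
*has probability at least $0.9$. Then there are deterministic offsets, a $\mathcal G$-measurable number $v$, and an event $E$ of probability at least $0.85$ such that:*

*(a) on $E$, some action satisfies $V(q,T)\ge v+\tau$;*

*(b) if a procedure knows $\mathcal G$, adaptively queries at most $\kappa n$ coordinates of $\xi$, and outputs an action $(q,T)$, then $\mathbb P[E\cap\{V(q,T)\ge v\}]\le e/n$.*

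**Proof** Draw the offsets as in Section 4, independently of $(\mathcal G,\xi)$. Let $X_j=\max\{0,\min(\xi_j,1)\}$, and define
$$\bar x=\frac1n\sum_j\mathbb E[X_j\mid\mathcal G],\qquad v=H+\frac1n\sum_jZ_j+\bar x-3\tau,\qquad u^q_j=v-Z_j-s^q_j.$$
Through Step 3, we condition on $\mathcal G$ and assume $E_0$.

Since $H\ge2R+2$, we have $v-Z_j\ge1$ for every $j$. The vectors $u^q$ are independent and identically distributed. On $(-\infty,1]^n$, their density multiplied by $Q$ equals
$$e^{L(3\tau-\bar x)}\prod_j\lambda e^{\lambda u_j}. \tag{4}$$
In particular, for any vector $x\le1$, the variables $x_j-u_j^q$ are independent exponentials of rate $\lambda$ conditionally on $u^q\le x$.

The definition of $I_q$ gives
$$j\notin I_q\ \Rightarrow\ u^q_j<-1,\qquad\quad j\in I_q\ \Rightarrow\ u^q_j\ge-4R-3. \tag{5}$$
Combining (2) and (5), we obtain
$$V(q,T)\ge v\ \Rightarrow\ u^q\le X. \tag{6}$$

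*Step 1: a good action exists.* By Chebyshev's inequality, $\frac1n\sum_jX_j\ge\bar x-\tau$ except with probability at most $1/(4n\tau^2)$. Fix such an $X$. By (4),
$$Q\,\mathbb P[u^q\le X-\tau]\ge e^{L\tau}=\sqrt n.$$
Let $T_q=\{j:u^q_j>-\tau\}$, which is contained in $I_q$ by (5). Conditionally on $u^q\le X-\tau$, each $j$ belongs to $T_q$ with probability at most $\lambda$. It belongs to $I_q$ with probability at most $(4R+4)\lambda\le8R\lambda$. By Markov's inequality, $(q,T_q)$ is an action with conditional probability at least $1/2$.

Let $E_1$ be the event that, for some $q$, we have $u^q\le X-\tau$ and $(q,T_q)$ is an action. By independence over $q$,
$$\mathbb P[E_1^c]\le\frac1{4n\tau^2}+e^{-\sqrt n/2}.$$
Such an action has value at least $v+\tau$. Indeed, for $j\notin T_q$, its term in (2) is $v-u_j^q\ge v+\tau$. For $j\in T_q$, we have $X_j\ge u^q_j+\tau>0$, so its term is $v-u^q_j+X_j\ge v+\tau$. The cap $H+R+2$ also exceeds $v+\tau$.

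*Step 2: every good action is unlikely a priori.* Define
$$F_j(t)=\mathbb P[X_j<t\mid\mathcal G],\qquad W_J(u)=\sum_{j\in J}F_j(u_j),\qquad W=W_{\{1,\dots,n\}}.$$
Let $E_2$ be the event that every $q$ with $u^q\le X$ has $W(u^q)>4\log n$. By (4) and the inequality $\mathbf 1\{W\le4\log n\}\le n^4e^{-W}$, the expected number of indices violating this condition is at most
$$n^4e^{L(3\tau-\bar x)}\prod_j\int_{-\infty}^1\lambda e^{\lambda t}(1-F_j(t))e^{-F_j(t)}\,dt.$$
We have $F_j(t)=0$ for $t\le0$, and $e^{-y}\le1-y/2$ for $y\in[0,1]$. Hence the $j$-th integral is at most $1+\lambda e^\lambda(\mathbb E[X_j\mid\mathcal G]-\rho_j/2)$, where
$$\rho_j=\int_0^1F_j(t)(1-F_j(t))\,dt\ge\mathbb P[\xi_j\le0\mid\mathcal G]\,\mathbb P[\xi_j\ge1\mid\mathcal G].$$
For large $n$, we have $e^\lambda\le1+\tau$, so the product is at most $e^{L(\bar x-\rho/2+\tau)}$. Therefore,
$$\mathbb P[E_2^c]\le n^4e^{L(4\tau-\rho/2)}=n^{-2}.$$

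*Step 3: a small set of cells is informative about few offsets.* Call $q$ *$J$-heavy* if $u^q\le1$ and $W_J(u^q)\ge2\log n$. This requires $u^q$ to have at least $2\log n$ positive coordinates in $J$.

By (4), $Q\,\mathbb P[u^q\le1]\le e^{2L}$. Conditionally on $u^q\le1$, the coordinates are positive independently, each with probability at most $\lambda$. For $|J|\le\kappa n$, the Chernoff bound with parameter $24/\rho$ shows that the expected number of $J$-heavy indices is at most
$$e^{2L}\cdot e^{-(48/\rho)\log n}\cdot\exp\big(\kappa n\lambda e^{24/\rho}\big)=e^{2L-3L+L}=1.$$
This number is binomial, so it is at least $n$ with probability at most $1/n!$. Let $E_3$ be the event that every $J$ with $|J|\le\kappa n$ has fewer than $n$ heavy indices. A union bound gives $\mathbb P[E_3^c]\le2^n/n!$.

*Step 4: adaptive queries.* For $n_0$ large enough, the event $E=E_0\cap E_1\cap E_2\cap E_3$ has unconditional probability at least $0.85$. By averaging, we can fix offsets for which this remains true. This proves (a). With the offsets fixed, $E_0\cap E_3$ is $\mathcal G$-measurable.

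Consider a procedure as in (b), and let $J$ denote the set of coordinates queried so far. *Mark* an index $q$ when it first becomes $J$-heavy. At termination, also mark the output index if it is unmarked and satisfies $u^q\le1$. On $E_0\cap E_3$, at most $n$ indices are marked, because heaviness is preserved as $J$ grows.

When $q$ is marked, $W_J(u^q)<2\log n+1$, since one query adds at most $1$. Given $\mathcal G$ and the answers so far, the unqueried coordinates are still independent, with their laws given $\mathcal G$. Thus, if $W(u^q)>4\log n$, the conditional probability of $u^q\le X$ at the time of marking is at most
$$\prod_{j\notin J}\big(1-F_j(u^q_j)\big)\le e^{W_J(u^q)-W(u^q)}\le e/n^2.$$
By (6) and the definition of $E_2$, on $E$ an output of value at least $v$ has a marked index with $u^q\le X$ and $W(u^q)>4\log n$. Summing over the indices and their marking times bounds the probability of this event by $n\cdot e/n^2$. ∎

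The next lemma ensures that our expected rewards come from realized rewards, as the setting requires.

**Lemma 2** *Let $g:\mathbb R^m\to\mathbb R$ be monotone and $1$-Lipschitz in the infinity norm, and let $\zeta>0$. There is a function $f$ such that $x\mapsto\mathbb E[f(x+\varepsilon)]$, with $\varepsilon\sim\mathcal N(0,\sigma^2I)$, is monotone, $1$-Lipschitz, and uniformly within $\zeta$ of $g$.*

**Proof** Take a nonzero function $\phi$ with a smooth, compactly supported Fourier transform. Normalize and rescale $|\phi|^2$ to a probability density $\chi$ with $\int\|x\|_\infty\chi(x)\,dx\le\zeta$. Then $g*\chi$ has the three required properties.

The function $\hat\chi(\omega)e^{\sigma^2\|\omega\|^2/2}$ is smooth, compactly supported, and conjugate symmetric. It is therefore the Fourier transform of a real Schwartz function $\psi$, whose convolution with the noise density is $\chi$. Set $f=g*\psi$. Since $g$ grows at most linearly, Fubini's theorem gives $\mathbb E[f(x+\varepsilon)]=(g*\chi)(x)$. ∎

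**Lemma 3** *There are $c_0,c,c'>0$ and $n_0$, depending only on $p,\theta,A$, with the following property. Suppose that an $(n,\eta)$-design satisfies*
$$N\eta^2\le c_0\sigma^2n/\log(en). \tag{7}$$
*Then there is a GP-CMAB problem satisfying Assumptions 1 and 2 with $\Lambda=1$ on which every policy has Bayesian regret at least $cN\eta$. If $n\ge n_0$, the pseudo-regret is at least $cN\eta$ with probability at least $3/4$. Both the super-arm size and the number of arms outside the design are at most $c'\log^{3/2}(en)/\eta$.*

**Proof** *Side information.* By the first property of a design, on a suitable probability space we can write $\mu(x_j)=\mu'_j+\eta g_j$. Here $g$ is a standard Gaussian vector, independent of the pair formed by $\mu'$ and the expected payoffs of the reference arms.

Draw in advance the noise for every possible pull of every arm, and put $\ell=\lfloor\sigma^2/\eta^2\rfloor$. Let $\mathcal G$ be generated by:

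- the expected payoffs of the reference arms and the vector $\mu'$;
- the payoffs that the first $\ell$ pulls of each probe would return;
- the noise of all other pulls, and an independent random seed for the policy.

This $\sigma$-field does not depend on the policy. Given $\mathcal G$, the variables $\xi_j$ are independent Gaussians with variance $(1+\ell\eta^2/\sigma^2)^{-1}\in[1/2,1]$. By the second property of a design, their conditional means have second moment at most $A$.

Call $j$ *balanced* if $|\mathbb E[\xi_j\mid\mathcal G]|\le\sqrt{40A}$. Each cell is balanced with probability at least $39/40$. For a balanced cell, both $\{\xi_j\ge1\}$ and $\{\xi_j\le-1\}$ have conditional probability at least
$$\pi_0=\Phi\big(-\sqrt2\,(1+\sqrt{40A})\big),$$
where $\Phi$ is the standard normal distribution function. Set $\rho=\pi_0^2/2$, take $\tau,\kappa,n_0$ from Lemma 1, and let $c_0=\min\{\rho\kappa/64,\,1/n_0\}$.

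*The case $n<n_0$.* Use two super-arms: the reference arms of cell $1$, with expected reward $z_1$, and the whole cell, with expected reward $w_1$. These rewards are linear, so they are expectations of the corresponding observed averages. By (7), $N\le\ell$, and all the choices of the policy are $\mathcal G$-measurable. Each round therefore has expected regret at least $\frac{39}{40}\pi_0\theta\eta$.

*The case $n\ge n_0$.* By Markov's inequality, at least half of the cells are balanced with probability at least $0.95$. Since $\operatorname{Var}(z_j)\le1$, we also have $\mathbb P[\|Z\|_\infty>R]\le ne^{-2\log n}=1/n$. Hence Lemma 1 applies. Use the problem of Section 4 with the offsets that it provides. There are $B$ extra arms, and each super-arm has at most $32pRL+4L+B+1$ arms. Both quantities are $\mathcal O(RL)$, as required.

Suppose first that a pull of a label arm returns $\mu(a_0)$ plus noise. A procedure that knows $\mathcal G$ can then simulate the policy. It queries $\xi_j$, which reveals $\mu(x_j)$, when probe $j$ is pulled for the $(\ell+1)$-th time. Each round pulls at most $4L$ probes, so by (7) the number of queries is at most
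$$\frac{4LN}{\ell+1}\le\frac{4LN\eta^2}{\sigma^2}\le\kappa n.$$

Apply Lemma 1(b) to the action chosen at each round. By Markov's inequality, the probability that $E$ holds and at least $N/2$ chosen actions have value at least $v$ is at most $2e/n$. Together with Lemma 1(a), this gives
$$\mathbb P\big[\mathcal R_N(\mathfrak U)\ge\tau\theta\eta N/2\big]\ge0.85-2e/n.$$

Now restore the true label observations. By the chain rule, the Kullback–Leibler divergence between the two joint laws of $\mu$ and the history is at most
$$\frac{N}{2\sigma^2}\sum_{\text{labels }a}\mathbb E\big[(\mu(a)-\mu(a_0))^2\big].$$
The kernel is continuous, so placing the labels close enough to $a_0$ makes this arbitrarily small. By Pinsker's inequality, we can make the total variation distance at most $0.01$ for every policy. The regret bound thus holds with probability at least $0.84-2e/n\ge3/4$.

Finally, apply Lemma 2 to each reward with $\zeta=\tau\theta\eta/8$. This changes the regret of any sequence of actions by at most $2\zeta N$, which leaves at least $\tau\theta\eta N/4$. The realized reward is a known function of the observations, so it gives no further information. Since regret is nonnegative, the bound in expectation follows. ∎

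**Proof of Theorem 1** By scaling the rewards, we may assume $\Lambda=1$. It suffices to find a design that satisfies (7), with constants $p,\theta,A$ depending only on $k$ and $d$, such that
$$n_\star\le n\le c'N\log(eN),\qquad\log(en)\le c'\log(en_\star),\qquad\eta\ge c\sqrt{\frac{n_\star}{N\log(en_\star)}}. \tag{8}$$
Lemma 3 then gives all the claims.

*Squared exponential kernel.* In each subset, take one reference arm and one probe, with correlation $\varrho\in(0,1)$. Let $z_j$ and $w_j$ be their respective expected payoffs, so that $n=C$ and $p=\theta=1$. The conditional variance of a probe is $\eta^2=1-\varrho^2$, and
$$\operatorname{Var}(w_j-z_j)=2(1-\varrho)\le2\eta^2.$$
Since the subsets are independent, this is a design with $A=2$. By varying the distance between the two arms, we obtain any $\eta^2\in(0,1-e^{-1/l^2}]$. The choice $\eta^2=cC/(N\log(eC))$, with $c$ small, satisfies (7) and (8).

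*Matérn kernel.* Let $p=\lfloor\nu\rfloor+1$ and $\theta=2^{1-p}$. For an integer $m\ge1$, put $h=1/((p+1)m)$. In each subset, and for each $x\in\{0,\frac1m,\dots,\frac{m-1}m\}^d$, form the cell $\{x+rh\mathbf e_1:0\le r\le p\}$ with probe $x$, where $\mathbf e_1$ is the first coordinate vector. These $n=Cm^d$ cells are disjoint. For each cell, define the convex combinations
$$w=\theta\sum_{r\text{ even}}\binom pr\mu(x+rh\mathbf e_1),\qquad z=\theta\sum_{r\text{ odd}}\binom pr\mu(x+rh\mathbf e_1).$$
By (1) and (3),
$$\operatorname{Var}(w-z)=\theta^2\int|1-e^{\mathrm ih\omega_1}|^{2p}\,\hat k(\omega)\,d\omega\le c'h^{2\nu}.$$

All the arms lie on the lattice $h\mathbb Z^d$. For real coefficients $\alpha_a$ on the arms of one subset, restrict the integral in (1) to $[-\pi/h,\pi/h]^d$. Parseval's identity gives
$$\operatorname{Var}\Big(\sum_a\alpha_a\mu(a)\Big)\ge\Big(\frac{2\pi}h\Big)^d\min_{\|\omega\|_\infty\le\pi/h}\hat k(\omega)\sum_a\alpha_a^2\ge ch^{2\nu}\sum_a\alpha_a^2.$$
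By independence of the subsets, the covariance matrix of all the arms is at least $ch^{2\nu}I$. Its Schur complements satisfy the same bound. We therefore have a design with $\eta=c_1m^{-\nu}$, where $c_1$ and $A$ do not depend on $m$ or $C$.

Choose $m=\lceil(c_2N\log(eN)/C)^{1/(2\nu+d)}\rceil$ with $c_2\ge1$. Then $n_\star\le n\le2^dc_2N\log(eN)$, and
$$\frac{N\eta^2\log(en)}{n}\le\frac{c_1^2\log(en)}{c_2\log(eN)}\le\frac{c_1^2\big(2+\log(2^dc_2)\big)}{c_2}.$$
A large constant $c_2$ gives (7). Moreover,
$$\eta\ge c\Big(\frac{C}{N\log(eN)}\Big)^{\nu/(2\nu+d)}\ge c\sqrt{\frac{n_\star}{N\log(eN)}}.$$
Since $n_\star\ge N^{d/(2\nu+d)}$, we have $\log(eN)\le c'\log(en_\star)$, and (8) follows. ∎

### A.2 Proof of Theorem 2

**Proof** The expected reward of $S$ depends only on the arms in $S$. Assumptions 1 and 2 therefore imply
$$r_x(S)-r_y(S)\le\Lambda\max_{a\in S}(x(a)-y(a))^+\qquad\text{for all }x,y\in\mathbb R^M. \tag{9}$$
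Let $a_t$ maximize $\hat\sigma_{t-1}$ over $S_t$, taking any arm if $S_t$ is empty. Define
$$\Delta_t=\max_{a\in\mathcal D}\big(|\mu(a)-\hat\mu_{t-1}(a)|-\sqrt b\,\hat\sigma_{t-1}(a)\big)^+.$$
The posterior marginals are Gaussian with variance at most $1$. Hence both $\mathbb P[\Delta_t>0]$ and $\mathbb E[\Delta_t]$ are at most $Me^{-b/2}=\delta/N$.

Let $S^*$ be optimal for $\mu$. Since $r_{U_t}(S^*)\le r_{U_t}(S_t)$, two applications of (9) give
$$r_\mu(S^*)-r_\mu(S_t)\le2\Lambda\Delta_t+2\Lambda\sqrt b\,\hat\sigma_{t-1}(a_t). \tag{10}$$

Let $\tilde\sigma_t^2$ be the GP posterior variance at $a_t$ computed from the observation locations $a_1,\dots,a_{t-1}$ alone, omitting rounds with $S_t$ empty. Such rounds contribute at most $\Lambda\Delta_t$ to the regret by (9), and we omit them from the sums below. Removing observations cannot decrease the variance, so $\hat\sigma_{t-1}^2(a_t)\le\tilde\sigma_t^2\le1$.

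Let $N_i$ count the rounds with $a_t\in\mathcal D_i$. The chain rule for the information gain (Srinivas et al., 2010, Lemma 5.3) states that
$$\frac12\sum_{t:\,a_t\in\mathcal D_i}\log(1+\sigma^{-2}\tilde\sigma_t^2)=\frac12\log\det(I+\sigma^{-2}K_i)\le\gamma_{i,N_i},$$
where $K_i$ is the Gram matrix of those arms. By concavity, $x\le\log(1+\sigma^{-2}x)/\log(1+\sigma^{-2})$ for $x\in[0,1]$. Thus,
$$\sum_t\hat\sigma_{t-1}^2(a_t)\le\frac{2\Gamma_N}{\log(1+\sigma^{-2})}.$$
Summing (10) and applying the Cauchy–Schwarz inequality, we get
$$\mathcal R_N(\mathfrak U)\le\sqrt{\bar c\,bN\Gamma_N}+2\Lambda\sum_{t=1}^N\Delta_t.$$
This proves both regret bounds.

It remains to bound $\Gamma_N$. For the squared exponential kernel, $\gamma_{i,t}\le c'\log^{d+1}(et)$ for $t\ge1$ (Srinivas et al., 2010, Theorem 5), which gives the claim.

For the Matérn kernel, view $e^{\mathrm i\omega\cdot a}$ as the feature vector of $a$ in $L^2(\hat k)$. Split $[0,1]^d$ into cubes of side $h$. On the cube with corner $a'$, approximate this vector by
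$$\mathbf 1\{\|\omega\|\le1/h\}\,e^{\mathrm i\omega\cdot a'}\sum_{r<p}\frac{(\mathrm i\omega\cdot(a-a'))^r}{r!}.$$
These approximations span a space of dimension at most $p^dh^{-d}$. By Taylor's theorem and (3), each has squared error at most $c'h^{2\nu}$. Consequently, for any Gram matrix of $t$ arms, the eigenvalues after the largest $p^dh^{-d}$ sum to at most $c'th^{2\nu}$. Every eigenvalue is at most $t$, so
$$\gamma_{i,t}\le c'\big(h^{-d}\log(eN)+th^{2\nu}\big)\qquad(t\le N).$$
Summing over the subsets and choosing $1/h=\lceil(N/C)^{1/(2\nu+d)}\rceil$ gives $\Gamma_N\le c'n_\star\log(eN)$. ∎
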